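# Fundamental Estimation Limits in Sparse Autoregressive Processes with a Fixed Compressive Sensor

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether a sparse vector autoregressive (VAR) process in dimension $n$ can be identified when the same $m$ compressive measurements are taken at every instant. The transition and noise covariance matrices are unknown, with at most $s$ non-zero entries per row and column. For independent observations, counting parameters forces $m=\Omega(\sqrt{ns})$. We show that temporal dependence lowers the threshold to $m=\Theta(s)$, whatever the dimension, provided that no eigenvalue of the transition matrix has geometric multiplicity above $m$. We then determine the price in time samples. Suppose that the transition matrix is at distance at least $\rho$ from violating this condition, where $0<\rho\le n^{-2}$. For fixed $\gamma>0$ and $sn^{\gamma}\le m\le\sqrt{ns/72}$, the number of samples necessary and sufficient for accuracy $\epsilon$ is $\epsilon^{-2}(1/\rho)^{\Theta(ns/m^2)}$.**

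***Index Terms*—system identification, covariance sketching, autoregressive processes, identifiability, minimax theory.**

## I. Introduction

The state $x_t\in\mathbf R^n$ of a VAR process evolves as

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,Q). \tag{1}$$

When the process lives on a network, the transition matrix $A$ and the noise covariance $Q$ are sparse, and their supports describe the network. Rao, Javidi, Eldar and Goldsmith [1] studied the estimation of such a process from compressive measurements $y_t=M_tx_t\in\mathbf R^m$. They found that compression multiplies the number of time samples by about $(n/m)^2$.

Their scheme draws a new matrix $M_t$ at every instant. The sensor must therefore be reconfigurable, and the fusion center must know every $M_t$ if only $m$ numbers are to be sent. Many measurement systems, such as an array of electrodes or antennas, instead apply one matrix $M$ throughout. We ask what can be learned in that case, and how quickly.

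A fixed sensor never sees $n-m$ directions of the state. The state is not sparse, and in general neither is its covariance. Moreover, the covariance of $y_t$ at any one lag has only $m^2$ entries, against order $ns$ unknowns. When $m\ll\sqrt{ns}$, the missing equations must come from long lags, which depend on $A$ through its high powers.

### A. Contribution

We first prove lower bounds that hold for every sensor. We then analyse a covariance matching estimator for a Gaussian sensor. Together these give three results.

1) *Identifiability.* Suppose that every eigenvalue of $A$ has geometric multiplicity at most $m$, which is the classical condition for observability from some $m$ outputs. Then $m=\Theta(s)$ fixed measurements are necessary and sufficient to determine $A$ and $Q$, including their supports. In particular, a network of bounded degree is determined by a number of sensors that does not grow with its size. Without the multiplicity condition the threshold is $\Theta(\sqrt{ns})$.

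2) *Sample complexity.* For $sn^\gamma\le m\le\sqrt{ns/72}$, we find the exponent of the minimax sample complexity up to a constant factor. If the multiplicity condition holds with margin $n^{-2}$, the complexity is $n^{\Theta(ns/m^2)}/\epsilon^2$. Polynomial sample size therefore begins only at $m\asymp\sqrt{ns}$, far above the identifiability threshold.

3) *The cost at every system.* At every system with order $ns$ edges and $\|A\|_2$ bounded away from one, half of the eigenvalues of the Fisher information per sample are exponentially small in $ns/m^2$, up to a polynomial factor.

These are statistical limits. The estimator solves a non-convex problem, and we have not optimized constants.

### B. Related Work

Estimation of structured VAR processes from compressed or missing data is treated in [1], [3], [4], [5]. In each of these works the measurement pattern changes randomly over time, so the state covariances can be estimated without bias. This is impossible with a fixed sensor. The method of [6] moves sensors between trajectories and uses known inputs. The idea that time lags can replace missing covariance entries appears in [7], for low-dimensional latent dynamics recorded in several sessions.

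The closest result for a fixed sensor is covariance sketching. Dasarathy, Shah, Bhaskar and Nowak [2] recover a matrix $X$ with $s$ non-zero entries per row and column from $MXM^\intercal$ by linear programming when $m=\mathcal O(\sqrt{ns}\log n)$. They note that $m=\Omega(\sqrt{ns})$ is necessary. Our results locate how far dynamics can go below this barrier and what it costs to do so.

With a fixed output matrix, subspace methods recover a system only up to similarity [8]. Classical identifiability theory removes this ambiguity for a prescribed parametrization [9], and work on hidden components targets the interactions among the observed coordinates [10]. Here the support is unknown and the whole matrix is recovered. The exponential lower bounds of [11] come from degenerate excitation, whereas our hard instances have $\frac34I\preceq Q\preceq I$.

Our proofs borrow several ideas. The lower bound combines the van Trees inequality [12] with a dimension count similar in spirit to Mandache's instability argument [13]. The upper bound studies secants, as in embedding theory [14], and balances covering numbers against small-ball probabilities on strata, as in [15]. Lemma 4 is inspired by the theory of locally linearly dependent operators [16], and Lemma 5 uses the skeleton approximation of [17].

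Section II describes the problem. Section III contains the lower bounds, and Section IV contains the estimator and its analysis.

**Notation** The operator, Frobenius and largest-entry norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\operatorname{rank}_\eta X$ is the number of singular values of $X$ that exceed $\eta$. For a polynomial $f$, $|f|_1$ is the sum of the absolute values of its coefficients. A matrix is $s$-sparse if each row and each column has at most $s$ non-zero entries. Any quantity raised to the power $0$ equals $1$.

## II. Problem Description

Let $1\le m<n$ and $1\le s\le n$. The parameter $\theta=(A,Q)$ belongs to the compact set

$$\Theta_s=\Big\{(A,Q):\ A,Q\text{ are }s\text{-sparse},\ \ \|A\|_2\le1-\tfrac1n,\ \ \tfrac1nI\preceq Q\preceq I\Big\}.$$

We identify $\theta$ with the $2n\times2n$ matrix $\operatorname{diag}(A,Q)$, so that $\|\theta'-\theta\|_2=\max\{\|A'-A\|_2,\|Q'-Q\|_2\}$.

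The process (1) is stationary. Its covariances $\Sigma_k=\mathbb E[x_{t+k}x_t^\intercal]$, with $\Sigma=\Sigma_0$, satisfy

$$\Sigma=A\Sigma A^\intercal+Q,\qquad \Sigma_k=A^k\Sigma. \tag{2}$$

In particular $\frac1nI\preceq\Sigma\preceq nI$. We observe

$$y_t=Mx_t,\qquad 1\le t\le T. \tag{3}$$

The matrix $M\in\mathbf R^{m\times n}$ is known. It may be random, but it is drawn once, independently of the process and without knowledge of $\theta$.

We measure the richness of the dynamics by the *separation*

$$\operatorname{sep}(A)=\min_{z\in\mathbf C}\sigma_{n-m}(A-zI),\qquad \Theta_{s,\rho}=\{\theta\in\Theta_s:\operatorname{sep}(A)\ge\rho\}.$$

This is the distance from $A$ to the complex matrices having an eigenvalue of geometric multiplicity greater than $m$. It is always less than one, and $\Theta_{s,0}=\Theta_s$.

If $A=V\Lambda V^{-1}$ with $\Lambda$ diagonal, and no open disc of radius $r$ contains more than $m$ eigenvalues, then $\operatorname{sep}(A)\ge r/(\|V\|_2\|V^{-1}\|_2)$. For example, one quarter of the adjacency matrix of a ring has separation $\Omega(n^{-2})$ when $m\ge2$. We do not require $A$ to be diagonalizable or invertible.

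## III. Fundamental Bounds in Estimation

Our first theorem applies to any fixed sensor, designed or random.

**Theorem 1.** *There are absolute constants $b,c>0$ with the following property. Let $s\ge2$, $0\le\rho\le1/(16n)$ and $K=\lfloor ns/(72m^2)\rfloor$. For every distribution of $M$ and every $T$,*

$$\inf_{\hat A}\sup_{\theta\in\Theta_{s,\rho}}\mathbb P_\theta\left(\|\hat A-A\|_2\ge c\min\Big\{1,\ (8n\rho)^{-K}\sqrt{\tfrac sT}\Big\}\right)\ge b .$$

*If $m\le s/36$, or if $\rho=0$ and $K\ge1$, the minimum can be replaced by $1$. In these two cases, for every $M$, there are elements of $\Theta_{s,\rho}$ with different transition matrices that give the observations the same law.*

Since $8n\rho\le1/2$, the number of samples must be exponential in $ns/m^2$ even for constant accuracy. The proof uses matrices with clustered eigenvalues. The next statement shows that the exponential loss of information is present at every system, even when $Q$ and the support of $A$ are known.

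**Proposition 1.** *Let $\theta\in\Theta_s$, let $A$ have $d$ non-zero entries, and suppose $K=\lfloor d/(2m^2)\rfloor\ge1$. For every $M$, the Fisher information matrix of $(y_1,\dots,y_T)$ for these $d$ entries has at least $d/2$ eigenvalues no larger than $128\,n^{13}\,\|A\|_2^{2K-2}\,T$.*

### Proofs

Fix $M$. The information in (3) depends only on the row space of $M$ and increases with it, so we may assume that $M$ has $m$ orthonormal rows.

A centered Gaussian vector with covariance $C$ has Fisher information $\frac12\|C^{-1/2}(\partial_HC)C^{-1/2}\|_F^2$ in a parameter direction $H$. The spectral density of $x_t$, and hence the covariance of $(y_1,\dots,y_T)$, is bounded below by $\kappa I$ with $\kappa=\lambda_{\min}(Q)/(1+\|A\|_2)^2$. Each lag occurs in at most $2T$ blocks of this covariance. The Fisher information therefore satisfies

$$\mathcal I(H)\le\frac T{\kappa^2}\sum_{k\ge0}\|M(\partial_H\Sigma_k)M^\intercal\|_F^2. \tag{4}$$

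*Proof of Theorem 1.* We construct a family whose covariances are affine in a parameter, find many directions that the sensor barely sees, and apply the van Trees inequality.

**1) The family.** Put $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$, $s_0=\lfloor s/2\rfloor$ and $\nu=\lfloor n_1/s_0\rfloor$. Let $B\in\mathbf R^{n_2\times n_1}$ consist of $\nu$ diagonal blocks of size $s_0\times s_0$, padded with zeros, with $\|B\|_2\le1/8$. It has $d=\nu s_0^2\ge ns/18$ free entries. Set

$$A=\begin{bmatrix}\Lambda_1&0\\B&\Lambda_2\end{bmatrix},\qquad Q=I-AA^\intercal,$$

where $\Lambda_1,\Lambda_2$ are diagonal with $(\Lambda_1)_{jj}=-\frac14+4\rho(j-1)$ and $(\Lambda_2)_{jj}=\frac14-4\rho(j-1)$. These entries lie in $[-\frac14,\frac14]$, within $2n\rho\le\frac18$ of $-\frac14$ and $\frac14$ respectively.

Both $A$ and $Q$ are $s$-sparse, $\|A\|_2\le\frac12$, and $\frac34I\preceq Q\preceq I$. Thus $\kappa\ge\frac13$, and $\Sigma=I$ by (2). For $\operatorname{Re}z\ge0$,

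$$A-zI=\begin{bmatrix}I&0\\B(\Lambda_1-zI)^{-1}&I\end{bmatrix}\begin{bmatrix}\Lambda_1-zI&0\\0&\Lambda_2-zI\end{bmatrix}.$$

The inverse of the first factor has norm at most $2$. The second factor has at most one diagonal entry of modulus below $2\rho$. Hence $\sigma_{n-1}(A-zI)\ge\rho$. For $\operatorname{Re}z<0$, factor in the opposite order, using $(\Lambda_2-zI)^{-1}B$. The family therefore lies in $\Theta_{s,\rho}$.

**2) Directions with little information.** Write $M=[M_1\ M_2]$ in accordance with the blocks of $A$. For a perturbation $H$ of $B$, let $\tilde H_{ij}=H_{ij}/((\Lambda_2)_{ii}-(\Lambda_1)_{jj})$, so that $\|\tilde H\|_F\le4\|H\|_F$. The covariance $\Sigma_k=A^k$ is affine in $B$, and

$$M(\partial_H\Sigma_k)M^\intercal=M_2(\Lambda_2^k\tilde H-\tilde H\Lambda_1^k)M_1^\intercal. \tag{5}$$

Define

$$W=\{H:\ M_2\Lambda_2^j\tilde HM_1^\intercal=M_2\tilde H\Lambda_1^jM_1^\intercal=0\ \text{ for }0\le j<K\}.$$

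This subspace does not depend on $B$, and its codimension is at most $2Km^2\le d/2$.

For $H\in W$, expression (5) is unchanged if we subtract from $\Lambda_1^k$ and $\Lambda_2^k$ their Taylor polynomials of degree less than $K$ about $-\frac14$ and $\frac14$. Each remainder has norm at most

$$\binom kK4^{-(k-K)}(2n\rho)^K\le2^{-k}\tau,\qquad\tau=(8n\rho)^K.$$

The Frobenius norm of (5) is then at most $8\cdot2^{-k}\tau\|H\|_F$, and it is zero for $k=0$. By (4),

$$\mathcal I(H)\le192\,T\tau^2\|H\|_F^2\qquad(H\in W). \tag{6}$$

If $m\le s/36$, take instead $W=\{H:M_2\tilde H=0,\ \tilde HM_1^\intercal=0\}$. Its codimension is at most $nm\le d/2$, and (6) holds with $\tau=0$. Whenever $\tau=0$, expression (5) vanishes on $W$, so $B$ and $B+H$ give the same law. This proves the last assertion of the theorem.

**3) The prior.** Let $a=\min\{\frac18,\tau^{-1}\sqrt{s_0/T}\}$, with $a=\frac18$ if $\tau=0$. Draw the blocks of $B$ independently as $aX/(5\sqrt{s_0})$. Here $X\in\mathbf R^{s_0\times s_0}$ has density proportional to $\psi^2$ times the standard Gaussian density, where

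$$\psi(X)=\min\{1,(5-\|X\|_2/\sqrt{s_0})_+\}.$$

Then $\|B\|_2\le a$, and the prior does not depend on $M$.

Under the standard Gaussian law, $\mathbb E\|X\|_2\le2\sqrt{s_0}$ [18], so $\mathbb E\psi^2\ge\frac12$ by Markov's inequality. Since $\|\nabla\psi\|_F\le1$, the Fisher information of the density of $X$ has trace

$$\frac{\mathbb E\|2\nabla\psi-\psi X\|_F^2}{\mathbb E\psi^2}\le2(8+2s_0^2)\le20s_0^2.$$

The Fisher information $\mathcal J$ of the prior on $B$ thus has trace at most $500\,ds_0/a^2$.

**4) The risk.** Given $\hat A$, form $\hat B$ by extracting the $\nu$ blocks and projecting each, in Frobenius norm, onto the operator norm ball of radius $a$. With $Z=\min\{\|\hat A-A\|_2,2a\}$, we have $\|\hat B-B\|_F^2\le(d/s_0)Z^2$.

The prior density is Lipschitz and compactly supported. The van Trees inequality [12] therefore gives

$$\mathbb E\langle\hat B-B,H\rangle^2\ge\big(\mathbb E\,\mathcal I(H)+\mathcal J(H)\big)^{-1}$$

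for each unit direction $H$. Summing over an orthonormal basis of $W$ and using Cauchy–Schwarz,

$$\frac d{s_0}\mathbb EZ^2\ge\frac{(d/2)^2}{192\,T\tau^2d+500\,ds_0/a^2}.$$

Since $T\tau^2\le s_0/a^2$, we obtain $\mathbb EZ^2\ge a^2/2800$. As $Z\le2a$, it follows that $\mathbb P(Z\ge a/80)\ge b$ for an absolute constant $b>0$. Averaging over $M$ completes the proof. ∎

*Proof of Proposition 1.* The perturbations $H$ with $M(\partial_H\Sigma_k)M^\intercal=0$ for $0\le k<K$ form a subspace of dimension at least $d/2$. Differentiating (2) gives $\|\partial_H\Sigma\|_F\le2n^2\|H\|_F$, and hence

$$\|\partial_H\Sigma_k\|_F\le2n^2(k+1)\|A\|_2^{k-1}\|H\|_F\qquad(k\ge1).$$

Insert this into (4) with $\kappa\ge1/(4n)$. The claim follows from $K+1\le n^2$ and

$$\sum_{k\ge K}(k+1)^2\|A\|_2^{2k-2}\le2n^3(K+1)^2\|A\|_2^{2K-2}.\qquad∎$$

## IV. Achievable Estimation Error Bounds

From now on $M$ has iid $\mathcal N(0,1)$ entries. Up to a known scaling of its rows, this is one draw of the compressive sensor of [1]. Let $C_0=84\cdot3024$. For an integer $\ell\ge1$, put

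$$L=\left\lfloor\frac{C_0\,\ell\,ns}{m^2}\right\rfloor. \tag{7}$$

The estimator matches the output covariances up to lag $4L+1$:

$$\hat\theta\in\operatorname*{argmin}_{\theta'\in\Theta_s}\ \max_{0\le k\le4L+1}\Big\|M\Sigma_k(\theta')M^\intercal-\frac1{T-k}\sum_{t=1}^{T-k}y_{t+k}y_t^\intercal\Big\|_{\max}. \tag{8}$$

If $T<8L+2$, it returns an arbitrary element of $\Theta_s$. It does not use $\rho$.

We first state that the exact covariances determine the system.

**Theorem 2.** *Let $m\ge C_0s$, $\ell=1$ and $\theta\in\Theta_s$. Suppose that $\operatorname{sep}(A)>0$ or that $m^2>C_0ns$. Then for almost every $M$, no other element of $\Theta_s$ has the same matrices $M\Sigma_kM^\intercal$, $0\le k\le4L+1$.*

The competing systems need not satisfy any separation condition. By Theorem 1, both thresholds have the right order. The number of lags, $\mathcal O(1+ns/m^2)$, is also the least that a parameter count allows.

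**Theorem 3.** *Let $m\ge C_0\,\ell\,s\,(2n)^{1/\ell}$ and $\theta\in\Theta_{s,\rho}$, where $\rho>0$ or $L=0$. With probability at least $1-2e^{-m/6048}$ over $M$, for every $T$,*

$$\mathbb E\big[\|\hat\theta-\theta\|_2^2\,\big|\,M\big]\le\frac{(10n)^{68\ell}\,(3/\rho)^{48\ell L}}T .$$

*The same bound holds for $\sup_k\|\Sigma_k(\hat\theta)-\Sigma_k(\theta)\|_2^2$.*

To compare this with Section III, let $T^*(\epsilon)$ be the least $T$ for which some distribution of $M$ and some estimator achieve $\sup_{\Theta_{s,\rho}}\mathbb P(\|\hat A-A\|_2\ge\epsilon)<b$. The constants $b,c$ are those of Theorem 1.

**Corollary 1.** *Fix $\gamma>0$. Let $n$ be sufficiently large, $s\ge2$, $m\ge sn^\gamma$ and $0<\epsilon\le c$. If $m^2\le ns/72$ and $0<\rho\le n^{-2}$, then*

$$\log\big(\epsilon^2\,T^*(\epsilon)\big)=\Theta\Big(\frac{ns}{m^2}\log\frac1\rho\Big).$$

*If $m^2>C_0\lceil2/\gamma\rceil ns$, then $T^*(\epsilon)\le n^{\mathcal O(1)}/\epsilon^2$, even for $\rho=0$. The implied constants depend only on $\gamma$.*

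*Proof.* The upper bounds follow from Theorem 3 with $\ell=\lceil2/\gamma\rceil$ and Markov's inequality. For the lower bound, Theorem 1 gives $\epsilon^2T^*\ge c^2(8n\rho)^{-2K}$. Here $K\ge ns/(144m^2)$, and $8n\rho\le\rho^{1/3}$ once $n\ge512$. ∎

Taking $\ell=\lceil\log2n\rceil$ extends the upper bound to all $m\ge eC_0s\lceil\log 2n\rceil$, at the cost of a factor $\mathcal O(\log^2n)$ in the exponent. Table I collects the regimes.

| **Number of measurements** | **Separation at least $\rho$, with $0<\rho\le n^{-2}$** | **No separation assumed** |
|---|---|---|
| $m\le s/36$ | not identifiable | not identifiable |
| $C_0s\le m\le\sqrt{ns/72}$ | identifiable | not identifiable |
| $sn^\gamma\le m\le\sqrt{ns/72}$ | $T^*=\epsilon^{-2}(1/\rho)^{\Theta(ns/m^2)}$ | not identifiable |
| $m\ge sn^\gamma$ and $m^2>C_0\lceil2/\gamma\rceil ns$ | $T^*\le\epsilon^{-2}n^{\mathcal O(1)}$ | $T^*\le\epsilon^{-2}n^{\mathcal O(1)}$ |

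TABLE I: Estimation of a sparse VAR process with one fixed sensor ($s\ge2$, $n$ large).

### Proofs

Fix the true parameter $\theta\in\Theta_{s,\rho}$. Write each competitor $\theta'\ne\theta$ in $\Theta_s$ as

$$\theta'=\theta+\lambda E,\qquad\|E\|_2=1,\quad0<\lambda\le2.$$

The matrix $E$ is $2s$-sparse. For a real polynomial $f=\sum_kf_kz^k$, define

$$D_k=\frac{\Sigma_k(\theta')-\Sigma_k(\theta)}\lambda,\qquad D[f]=\sum_kf_kD_k=\frac{f(A')\Sigma'-f(A)\Sigma}\lambda .$$

We must bound $\max_k\|MD_kM^\intercal\|_{\max}$ from below for all competitors at once. We sort them by the numerical rank $r$ of $E$. To hide one competitor of rank $r$, the sensor must satisfy order $rm$ independent conditions (Lemma 4). The competitors of rank $r$ have only order $rs$ degrees of freedom (Lemma 5). A union bound therefore succeeds when $m$ is a large multiple of $s$.

**1) Preliminary estimates.** We use three elementary facts:

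- $\operatorname{rank}_{\eta+\eta'}(X+Y)\le\operatorname{rank}_\eta X+\operatorname{rank}_{\eta'}Y$.
- If $\|Y\|_2\le t$, then $\operatorname{rank}_{t\eta}(XY)\le\operatorname{rank}_\eta X$.
- If a square matrix $Y$ has at most $j$ singular values below $\beta$, then $\operatorname{rank}_{\eta/\beta}X\le\operatorname{rank}_\eta(XY)+j$.

The third follows by raising those singular values to $\beta$, which is a perturbation of rank at most $j$, and inverting. The last two also hold with $YX$ in place of $XY$.

**Lemma 1.** *For all $k$, $\|D_k\|_2\le8n^2$. Two competitors $(\lambda,E)$ and $(\bar\lambda,\bar E)$ satisfy*

$$\|D_k-\bar D_k\|_2\le72n^3\big(|\lambda-\bar\lambda|+\|E-\bar E\|_2\big).$$

*Proof.* The series $\Sigma_k=\sum_jA^{k+j}Q(A^\intercal)^j$ is holomorphic in complex $(A,Q)$ with $\|A\|_2<1$. Its norm is at most $4n$ when $\|A\|_2\le1-\frac1{2n}$ and $\|Q\|_2\le2$. On the convex set $\{\|A\|_2\le1-\frac1n,\ \|Q\|_2\le1\}$, Cauchy's estimates bound its first and second derivatives by $8n^2$ and $64n^3$. Both claims now follow from $D_k=\int_0^1(\partial_E\Sigma_k)(\theta+t\lambda E)\,dt$. ∎

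**Lemma 2.** *If $\deg f\le k$ and $|f|_1=1$, then $f(A)$ has at most $km$ singular values below $(\rho/3)^k$.*

*Proof.* Write $f=f_*\prod_i(z-z_i)$, so that $1\le|f_*|\prod_i(1+|z_i|)$. For each root,

$$\sigma_{n-m}(A-z_iI)\ge\max\{\rho,|z_i|-1\}\ge\rho(1+|z_i|)/3.$$

Each factor $A-z_iI$ is thus bounded below by this amount on a subspace of codimension $m$. The product is bounded below by the product of these amounts on a subspace of codimension at most $km$. ∎

**2) Four polynomials control the rank of $E$.** An individual matrix $D[f]$ can have small rank even when $E$ has large rank. The next lemma rules this out for $p$, $q$, $zq$ and $pq$ simultaneously. Put $\beta=(\rho/3)^{3L}$.

**Lemma 3.** *Let $p,q$ have degree at most $k\le3L$, with $|p|_1=|q|_1=1$. If $\operatorname{rank}_\eta D[f]\le u$ for every $f\in\{p,q,zq,pq\}$, then*

$$\operatorname{rank}_{10n^2\eta/\beta^2}E\le12u+7km.$$

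*Proof.* Let $F[f]=(f(A')-f(A))/\lambda$. Direct expansion and (2) give

$$F[f]\,q(A)\Sigma=D[fq]-f(A')D[q], \tag{9}$$

$$p(A)D_0=D[p]-F[p]\Sigma', \tag{10}$$

$$(Q'-Q)/\lambda=D_0-A'D_0A'^\intercal-F[z]\Sigma A^\intercal-A'\Sigma F[z]^\intercal. \tag{11}$$

By Lemma 2, $q(A)\Sigma$ has at most $km$ singular values below $\beta/n$. For $f\in\{z,p\}$ we have $\|f(A')\|_2\le1$, so (9) yields

$$\operatorname{rank}_{2n\eta/\beta}F[f]\le2u+km.$$

Equation (10) and Lemma 2 then yield $\operatorname{rank}_{3n^2\eta/\beta^2}D_0\le3u+2km$. By (11), the matrix $(Q'-Q)/\lambda$ has at most $10u+6km$ singular values above $10n^2\eta/\beta^2$. The claim follows because $E=\operatorname{diag}(F[z],(Q'-Q)/\lambda)$. ∎

**3) One competitor.** For the rest of the section, let

$$0<\delta\le\delta_0=\beta^2(10n)^{-7}.$$

**Lemma 4.** *Let $i,r\ge1$ be integers with $m\ge144(i+3)$ and $r\le42m(L+1)$. For a fixed competitor with $\operatorname{rank}_{\delta^i}E\ge r$,*

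$$\mathbb P\Big(\|M\|_2\le3\sqrt n\ \text{ and }\max_{k\le4L+1}\|MD_kM^\intercal\|_{\max}\le\delta^{i+3}\Big)\le2\delta^{rm/3024}.$$

*Proof.* Let $g_1,\dots,g_m$ be the rows of $M$, and set

$$m'=\lfloor m/2\rfloor,\qquad d=\lceil r/252\rceil,\qquad h=\lceil r/(42m)\rceil-1\le L.$$

Scan the vectors $D_kg_j$ for $j=1,\dots,m'$ and, within each $j$, for $k=0,\dots,4L+1$. Select a vector if its distance from the span of those already selected exceeds $\delta^{i+2}$. Stop selecting once $d$ vectors have been chosen.

Let $U_j$ be the span after row $j$, with $U_0=\{0\}$. Call $j$ *poor* if

$$\|g_j\|_2\le3\sqrt n,\qquad\dim U_j<d,\qquad\dim U_j\le\dim U_{j-1}+h.$$

We claim that

$$\mathbb P(j\text{ is poor}\mid g_1,\dots,g_{j-1})\le\delta^{d/2}/4. \tag{12}$$

We may assume $\dim U_{j-1}<d$. Let $\Pi$ be the orthogonal projection onto $U_{j-1}^\perp$, and suppose that $j$ is poor. Then every $D_kg_j$ in the scan is within $\delta^{i+2}$ of $U_j$.

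Let $\mathcal P$ be the space of polynomials $f$ of degree at most $4L+1$ for which $D[f]g_j$ is orthogonal to $U_j\cap U_{j-1}^\perp$. It is defined by at most $h$ linear conditions, and

$$\|\Pi D[f]g_j\|_2\le\delta^{i+2}|f|_1\qquad(f\in\mathcal P).$$

Choose $p\in\mathcal P$ of degree at most $h$ with $|p|_1=1$. The requirements $q,zq,pq\in\mathcal P$ impose at most $3h$ linear conditions on $q$. They are therefore met by some $q$ of degree at most $3h$ with $|q|_1=1$.

The pair $(p,q)$ depends on $g_j$, so we pass to a net. If $h=0$, take the single pair $p=q=1$. Otherwise take fixed $3\delta^{i+3}$-nets of the two unit $\ell_1$ spheres, whose ambient dimensions add to $4h+2\le6h$. In both cases the number of pairs is at most

$$\delta^{-6h(i+3)}\le\delta^{-r/1008}\le\delta^{-d/4}.$$

Moving to the net changes each of the four polynomials by at most $6\delta^{i+3}$ in $|\cdot|_1$. By Lemma 1, each $D[f]g_j$ changes by at most $144n^{5/2}\delta^{i+3}\le\delta^{i+2}$. Thus, if $j$ is poor, some net pair satisfies

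$$\|\Pi D[f]g_j\|_2\le2\delta^{i+2}\quad\text{for all }f\in\{p,q,zq,pq\}. \tag{13}$$

Fix a net pair. Apply Lemma 3 with $\eta=\delta^{i+1}$, $k=3h$ and $u=\lfloor r/24\rfloor$. Since $10n^2\eta/\beta^2\le\delta^i$ and $12u+21hm<r$, one of the four polynomials has $\operatorname{rank}_{\delta^{i+1}}D[f]>r/24$. Since $\dim U_{j-1}<r/252$, it also has $\operatorname{rank}_{\delta^{i+1}}\Pi D[f]\ge d$.

Given the earlier rows, this matrix is fixed and $g_j$ is standard Gaussian. Hence (13) has conditional probability at most $(2\delta)^d$. A union bound over the net gives $(2\delta^{3/4})^d\le\delta^{d/2}/4$, which proves (12).

There are now two cases. Suppose first that $\|M\|_2\le3\sqrt n$ and fewer than $d$ vectors are selected. Each index that is not poor contributes at least $h+1\ge r/(42m)$ vectors, so there are fewer than $m/6\le m'/2$ such indices. At least $m'/2$ indices are then poor. By (12), this has probability at most

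$$2^{m'}(\delta^{d/2}/4)^{m'/2}\le\delta^{dm/12}.$$

Suppose instead that $d$ vectors $v_1,\dots,v_d$ are selected, and condition on the first $m'$ rows. For each remaining row $g$, the numbers $\langle g,v_l\rangle$ are entries of the matrices $MD_kM^\intercal$. Given the preceding ones, each is Gaussian with standard deviation above $\delta^{i+2}$. All $d$ are at most $\delta^{i+3}$ in modulus with probability at most $\delta^d$. There are at least $m/2$ remaining rows, and they are independent, so this case contributes at most $\delta^{dm/2}$.

Adding the two cases and using $d\ge r/252$ proves the lemma. ∎

**4) The number of competitors.**

**Lemma 5.** *Let $1\le r\le2n$ be an integer and $0<\xi\le\frac12$. The $2s$-sparse matrices $E\in\mathbf R^{2n\times2n}$ with $\|E\|_2\le1$ and $\operatorname{rank}_\xi E\le r$ can be partitioned into at most $(6n/\xi)^{6rs}$ sets of diameter at most $56n^3\xi$ in operator norm.*

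*Proof.* Put $N=2n$. Let $U\in\mathbf R^{N\times r}$ contain the leading left singular vectors of $E$. Choose a set $\mathcal R$ of $r$ rows maximizing $|\det U_{\mathcal R}|$, and let $X=UU_{\mathcal R}^{-1}$. By Cramer's rule the entries of $X$ are at most one in modulus, so $\|X\|_2\le N$.

The matrix $X$ reconstructs every vector in the range of $U$ from its entries in $\mathcal R$. This fact, and its analogue for a set $\mathcal C$ of $r$ columns, give

$$\|E-XE_{\mathcal R,\cdot}\|_2\le(N+1)\xi,\qquad\|E-E_{\cdot,\mathcal C}Y\|_2\le(N+1)\xi,$$

with $\|Y\|_2\le N$.

Label $E$ by $\mathcal R$, $\mathcal C$, and the entries in these $2r$ rows and columns, rounded to the nearest multiple of $\xi$. Each row or column is described by $2s$ pairs consisting of a position and a value. The number of labels is at most $N^{2r}(3N/\xi)^{4rs}\le(6n/\xi)^{6rs}$.

If $E$ and $\bar E$ have the same label, then

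$$E\approx XE_{\mathcal R,\cdot}\approx X\bar E_{\mathcal R,\cdot}\approx X\bar E_{\mathcal R,\mathcal C}\bar Y\approx XE_{\mathcal R,\mathcal C}\bar Y\approx E_{\cdot,\mathcal C}\bar Y\approx\bar E_{\cdot,\mathcal C}\bar Y\approx\bar E.$$

Each of the seven steps has error at most $N^3\xi$. ∎

**5) All competitors.** Lemma 4 uses the rank of $E$ at a coarse scale, while the covering requires a finer one. We combine them at a scale where the rank grows slowly. Let

$$G=\frac m{C_0\ell s},\qquad r_j=\operatorname{rank}_{\delta^{4j+1}}E.$$

Call a competitor *$\delta$-regular* if $r_{j+1}\le Gr_j$ for some $0\le j<\ell$. Note that $r_0\ge1$.

**Lemma 6.** *Suppose $G\ge1$. There is an event $\Omega_\delta$ of probability at most $4\ell\delta^{m/6048}$ such that, if $M\notin\Omega_\delta$ and $\|M\|_2\le3\sqrt n$, every $\delta$-regular competitor satisfies*

$$\max_{k\le4L+1}\|M(\Sigma_k(\theta')-\Sigma_k(\theta))M^\intercal\|_{\max}\ge\tfrac12\delta^{4\ell}\,\|\theta'-\theta\|_2. \tag{14}$$

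*Proof.* Let $R=42m(L+1)$. By (7), $L=\lfloor n/(Gm)\rfloor$, so $GR\ge2n$. For $0\le j<\ell$ and $1\le r\le R$, let $\mathcal S_{j,r}$ consist of the competitors with $r_j\ge r$ and $r_{j+1}\le Gr$. Every $\delta$-regular competitor belongs to one of these sets, as is seen by taking $r=\min\{r_j,R\}$.

Fix $j$ and $r$, and put $i=4j+1$ and $\xi=\delta^{i+4}$. Partition $\mathcal S_{j,r}$ by applying Lemma 5 to $E$, with rank bound $\min\{\lfloor Gr\rfloor,2n\}$, and by dividing the range of $\lambda$ into intervals of length at most $\xi$. Since $6n\le1/\delta$ and $i+5\le6\ell$, the number of cells is at most

$$(6n/\xi)^{7Grs}\le\delta^{-42\ell Grs}=\delta^{-rm/6048}.$$

Choose one competitor from each non-empty cell. Lemma 4 applies to it because $m\ge C_0\ell\ge144(i+3)$. Let $\Omega_\delta$ be the union of the events in Lemma 4 over all these representatives. Then

$$\mathbb P(\Omega_\delta)\le\ell\sum_{r\ge1}2\delta^{rm/3024-rm/6048}\le4\ell\delta^{m/6048}.$$

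Suppose $M\notin\Omega_\delta$ and $\|M\|_2\le3\sqrt n$. Each representative then has $\max_{k\le 4L+1}\|MD_kM^\intercal\|_{\max}>\delta^{i+3}$. By Lemma 1, this quantity varies within a cell by at most

$$9n\cdot72n^3(\xi+56n^3\xi)\le\tfrac12\delta^{i+3}.$$

As $i+3\le4\ell$, inequality (14) follows. ∎

*Proof of Theorem 2.* Take $\rho=\operatorname{sep}(A)$. The assumptions give $G\ge1$ and $\beta>0$.

Suppose that $\|M\|_2\le3\sqrt n$ and that some $\theta'\ne\theta$ has the same output covariances up to lag $4L+1$. For all sufficiently small $\delta$, this competitor has $r_0=r_1=\operatorname{rank}E$ and is $\delta$-regular. It violates (14), so $M\in\Omega_\delta$ for all sufficiently small $\delta$.

Since $\mathbb P(\Omega_\delta)\to0$, Fatou's lemma along a sequence $\delta\to0$ shows that such matrices form a null set. Rescaling $M$ does not affect identifiability, so the restriction on $\|M\|_2$ can be dropped. ∎

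*Proof of Theorem 3.* Take $\delta=\delta_0$. Every competitor is $\delta$-regular, since otherwise $r_\ell>G^\ell\ge2n$.

The Gaussian norm bound $\mathbb P(\|M\|_2>\sqrt n+\sqrt m+t)\le e^{-t^2/2}$ [18] gives $\mathbb P(\|M\|_2>3\sqrt n)\le e^{-n/2}$. Thus, outside an event of probability at most

$$e^{-n/2}+4\ell\delta^{m/6048}\le2e^{-m/6048},$$

we have $\|M\|_2\le3\sqrt n$, and (14) holds for all $\theta'\in\Theta_s$. Fix such an $M$.

Let $e_T$ be the objective in (8) evaluated at the true parameter. By (14) and the triangle inequality,

$$\|\hat\theta-\theta\|_2\le4\delta^{-4\ell}e_T.$$

Each coordinate of $y_t$ has spectral density at most $\|M\|_2^2\,n^2\le9n^3$. By the Gaussian fourth moment formula, each entry of the empirical covariance at lag $k$ has variance at most $2(9n^3)^2/(T-k)$. This is at most $324n^6/T$ when $T\ge8L+2$.

The entries are unbiased, and since $L\le n/m$ there are $(4L+2)m^2\le6n^2$ of them. Hence $\mathbb Ee_T^2\le2000n^8/T$, and

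$$\mathbb E\big[\|\hat\theta-\theta\|_2^2\,\big|\,M\big]\le\frac{32000\,n^8\,(10n)^{56\ell}\,(3/\rho)^{48\ell L}}T.$$

The same inequality is trivial for $T<8L+2\le10n$, because $\|\hat\theta-\theta\|_2\le2$. By Lemma 1, passing to the squared covariance error costs a factor $64n^4$. Finally, $64\cdot32000\,n^{12}\le(10n)^{12\ell}$, which gives both stated bounds. ∎

## V. Conclusion

We studied sparse VAR processes observed through one compressive sensor that never changes. Under a multiplicity condition on the transition matrix, order $s$ measurements determine the system in any dimension. Below $m\asymp\sqrt{ns}$, the information comes from about $ns/m^2$ time lags. In the range of Corollary 1, each lag multiplies the minimax sample size by a power of $1/\rho$. Redrawing the sensor, as in [1], is therefore not needed for identifiability, but in this range it is what makes the sample size polynomial.

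Some questions remain. Our guarantees hold for each system with a random sensor, and we have not shown that one sensor serves all systems at once. When $m$ is of order $s\log n$, our exponents differ by a factor $\log^2n$, and between orders $s$ and $s\log n$ we prove identifiability without an explicit sample bound. We also do not know whether an efficient algorithm can replace the search in (8).
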